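# On the Number of Random Coefficients Needed for Randomized Network Coding over Large Fields

Claude

*Autonomous unpublished manuscript*

**Abstract: In randomized network coding over $\mathbb F_q$, a node with $s$ inputs and $t$ outputs draws $st$ random coefficients. Chen and Kishore proposed to draw only $s$. This paper gives an explicit scheme that draws two. On every acyclic multicast network whose coding nodes have degrees at most $\Delta$, and for every $q\ge16\Delta^6$, its outage probability exceeds that of fully random coding by at most $O(q^{-3/2})$. The implied constant is polynomial in the network size, so nothing is lost to first order in $1/q$. One coefficient cannot achieve this if nodes draw independently and follow a common rule. We then let the source transmit $\delta$ symbols below capacity through a random precoder. Among such rules, for fixed $\Delta\ge3(\delta+1)$ and $q\to\infty$, the best worst-case outage exponent with $\sigma$ coefficients per node is $\min(\sigma,\delta+1)$. Exactly $\delta+2$ coefficients are needed to match fully random coding, up to $o(q^{-\delta-1})$, at every receiver of every network.**

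## I. INTRODUCTION

Randomized network coding (RNC) achieves multicast capacity without coordination among nodes. In its exhaustive form (E-RNC), all local coefficients are independent and uniform in $\mathbb F_q$. Ho *et al.* [2] showed that $D<q$ receivers then all decode with probability at least $(1-D/q)^\eta$, where $\eta$ counts the randomly coded edges in a flow to one receiver. Balli, Yan and Zhang [3] and Guang and Fu [4] sharpened this by counting nodes in place of edges. To first order their outage bound is $D\nu/q$, where $\nu\le\eta$ counts the coding nodes in a flow, and it is tight in the worst case.

Chen and Kishore [1] asked what is lost when a node has little randomness. In their limited scheme (L-RNC), a node draws one coefficient per input and permutes these coefficients to serve its outputs. For maximum out-degree $\zeta$ and $q>D\zeta$, their main theorem states that all receivers decode with probability at least

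$$\left(1-\frac{D\zeta}{q}\right)^{\eta/\zeta},\tag{1}$$

with a rounded variant when a divisibility condition fails. This suggests that saving randomness must cost some reliability. (In fact, (1) does not hold for permutations on all networks; see Section II-B.)

We show that over large fields almost all the randomness can be removed at no first-order cost, and we find exactly how much must remain.

- An explicit scheme with **two** coefficients per node has outage probability at most $(1+\varepsilon)D\nu/q$. Here $\Delta$ bounds the degrees, $q\ge16\Delta^6$, and $\varepsilon\le16\Delta^6/\sqrt q$. It also matches E-RNC to first order on each individual network, so it inherits every first-order outage bound for E-RNC (Theorem 3.1).
- With the budget of [1], a bound at least as good as (1) holds whenever $q>D$ and $q\ge\zeta$ (Theorem 3.2).
- Suppose the source backs off by $\delta$ symbols and precodes at random. Then $\delta+1$ coefficients give outage $O(q^{-\delta-1})$, and $\delta+2$ also match E-RNC at that order for each receiver. Neither number can be lowered when independent nodes follow a common rule (Theorems 4.1 and 4.2).

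The closest earlier tools concern the event that $MU$ is singular, where $M$ is a random $k\times s$ matrix and $U$ is a fixed $s\times k$ matrix of rank $k$. For uniform $M$ its probability is about $1/q$.

Random codewords of maximum-rank-distance codes do as well with $s$ field elements; see Yang and Honold [6]. The rank extractors of Gabizon and Raz [7] use one field element, and the refined construction in [8] has at most $k(s-k)$ bad seeds, so its guarantee is larger by about that factor. Recent work [9], [10] extends rank extractors to smaller fields, with [10] reaching any error above $k/q$. Pseudorandom generators for polynomials of degree $k$ [11]–[13] do reach $(1+o(1))/q$ over suitable large fields, the best of them with seeds of $O(k\log s+\log q)$ bits. Our seed has exactly $2\log_2q$ bits for every $k$.

Three ideas are borrowed. The exponents $jl$ in our scheme come from [7]. The plan of obtaining an absolutely irreducible plane curve and applying Weil's bound goes back to Bogdanov [11]. The method of moving a cut along a flow is that of [3]–[5]. The new ingredient is a matrix with a different linear form in each entry and a border of high degree. For this matrix, every relevant determinant is irreducible and larger rank losses have high codimension.

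Section II describes the model and the scheme. Section III treats transmission at capacity, and Section IV treats transmission below it. Section V concludes, and the longer proofs are in the Appendix.

## II. System Descriptions

### A. Encoding and Decoding

A network is a directed acyclic multigraph with unit-capacity edges, and $q$ is any prime power. As in [1], the source $\alpha$ has $R$ outgoing edges, which carry $x_1,\dots,x_R\in\mathbb F_q$. A source with more edges can be treated as a coding node fed by $R$ new edges. There are $D$ receivers. Each has no outgoing edges and is joined to $\alpha$ by a *flow*, that is, a set of $R$ edge-disjoint paths.

Every other node is a *relay* or a *coding node*. A relay has one input and copies it to all its outputs. A coding node $i$ has $s_i$ inputs and $t_i$ outputs, and applies a $t_i\times s_i$ matrix $M_i$. We use the following parameters.

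- $n$ is the number of coding nodes.
- $\Delta\ge2$ is an upper bound on all $s_i$ and $t_i$, and $\zeta=\max_it_i$.
- $\eta$ is the largest number of edges leaving coding nodes in any flow.
- One flow is fixed arbitrarily for each receiver, and $\nu\ge1$ bounds the number of coding nodes on each of these flows.

The flows are used only in the analysis. Receiver $\beta$ observes $\mathbf G_\beta\mathbf x$, where the rows of $\mathbf G_\beta$ are the global encoding vectors of its incoming edges. At full rate it decodes if and only if $\operatorname{rank}\mathbf G_\beta=R$. Let $\mathbb P_\beta$ be the probability that $\beta$ fails, $\mathbb P_O$ the probability that some receiver fails, and $\mathrm P_f=1-\mathbb P_O$. A superscript $E$ denotes the same quantities under E-RNC, in which every $M_i$ is uniform.

A *rule with $\sigma$ coefficients* specifies a map $\mathbb F_q^\sigma\to\mathbb F_q^{t\times s}$ for each pair $(s,t)$. Every coding node applies this map to its own independent uniform seed. A rule may depend on $q$ and $\Delta$, but not on the network or on the identity of the node. E-RNC and L-RNC are rules with $\sigma=st$ and $\sigma=s$, respectively.

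### B. Coding with a Fixed Number of Coefficients

Permuting coefficients is not enough. Let $R=4$, and let one node receive $x_1,\dots,x_4$ and use all 24 permutations of $(z_1,\dots,z_4)$. Give four of its outputs to each of six receivers, so that one receiver gets four permutations beginning with $z_1$. In that receiver's matrix, the first column and the sum of the other three are both multiples of the all-one vector. Hence $\mathrm P_f=0$ for every $q$, although the bound in [1, Theorem 3.1] is positive for $q>144$. The gap in that proof is that the determinant polynomial can vanish identically once coefficients are reused.

We therefore expand the seed differently. Put

$$d=\sum_{j=1}^{\Delta+1}j^2,\qquad L=2d+2\le4\Delta^3.$$

*Definition 2.1 ($\sigma$-RNC):* Let $q\ge L^2$, and fix distinct nonzero $\gamma_{jl}\in\mathbb F_q$ for $1\le j,l\le\Delta+1$. A coding node with $s$ inputs draws $(z_1,\dots,z_\sigma)$ and computes

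$$A_{jl}=\left(z_1+z_2\gamma_{jl}+\dots+z_\sigma\gamma_{jl}^{\sigma-1}\right)^{jl},\qquad g=z_1^{d+2}+z_2^{d+1},$$

where $z_2=0$ if $\sigma=1$. With the convention $0^{-1}=0$, the coefficient from input $l$ to output $j$ is

$$M_{jl}=A_{j+1,l}-g^{-1}A_{j+1,s+1}A_{1,l}.\tag{2}$$

Row $j$ does not depend on $t$. So a node need not know how many downstream edges it has, which was one of the aims of [1]. Each entry costs $O(\sigma+\log\Delta)$ field operations.

## III. Performance Analysis at Full Rate

### A. Performance Bounds

*Theorem 3.1:* Let $q\ge L^2$ and $\varepsilon=L^2/\sqrt q$. On every network of Section II-A, 2-RNC has the following properties.

(a) If $q\ge(1+\varepsilon)D$, then

$$\mathrm P_f\ge\left(1-\frac{(1+\varepsilon)D}{q}\right)^{\nu}.\tag{3}$$

(b) For any number of receivers,

$$\mathbb P_O\le\mathbb P_O^E+nD\left(\frac{L^2}{q^{3/2}}+\frac{D\Delta^2}{q^2}\right).\tag{4}$$

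*Proof:* See Appendix A. ∎

Compared with (1), the number of coefficients drops from $s_i$ to 2, and the first-order outage term drops from $D\eta/q$ to $D\nu/q$. The ratio $\eta/\nu$ can be as large as $\zeta$. Theorem 4.2 below shows that one coefficient cannot give (4).

The term $\varepsilon$ is small once $q\gg\Delta^{12}$. For example, $\Delta=16$ and $q=2^{64}$ give $\varepsilon<0.003$, with two coefficients in place of up to 256. For smaller fields, simpler arguments give the following complement.

*Theorem 3.2:* (a) If $q>D$ and $q\ge\zeta$, an explicit rule with $s_i$ coefficients at node $i$ achieves

$$\mathrm P_f\ge\max\left\{\left(1-\frac D{q-1}\right)^\nu,\ \left(1-\frac Dq\right)^\eta\right\}.\tag{5}$$

(b) Let $0<\theta\le1$ and $q^{\sigma-1}\ge6\Delta^2\theta^{-2}\ln q$. There exists a rule with $\sigma$ coefficients (not explicit) such that $\mathrm P_f\ge\big(1-\frac{(1+\theta)D}{q-1}\big)^\nu$ on every network with $(1+\theta)D\le q-1$.

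*Proof:* See Appendix B. ∎

By Bernoulli's inequality, (5) is at least (1). It is also at least the rounded variant in [1], which is an infimum over a set containing $(1-D/q)^\eta$.

### B. Performance in Grid Networks

Consider the $R$-dimensional grid, $R\ge2$, between a source at the origin and a receiver at $(w_1,\dots,w_R)$, with all $w_r\ge1$. Edges point away from the origin. Nodes on the coordinate axes are relays, and all other intermediate nodes code. Put $w=\sum_rw_r$ and $\Delta=R$.

*Corollary 1:* If $q\ge L^2$, then 2-RNC on this grid has $\mathrm P_f\ge\big(1-\frac{1+\varepsilon}q\big)^{(R-1)w-R}$.

*Proof:* Let path $r$ exhaust the directions $r,r+1,\dots$ in cyclic order. For an edge of such a path, its direction and the set of other coordinates that are nonzero determine $r$. So the paths are edge-disjoint. Path $r$ has $w-1-w_r$ coding nodes. Sum over $r$ and apply (3), noting that $1+\varepsilon\le1+L\le q$. □

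For comparison, [1] states the bound $(1-R/q)^{w-2}$ with $R$ coefficients per node. For $R\ge3$, its grid also lets the nodes on the coordinate hyperplanes relay.

## IV. CAPACITY-RELIABILITY TRADEOFF WITH LIMITED RANDOMNESS

Now let the source send $Q=R-\delta$ symbols, where $0\le\delta<R$. It chooses a uniformly random $Q$-dimensional subspace $V\subseteq\mathbb F_q^R$, independently of the seeds, and maps its message linearly onto $V$. Only the intermediate nodes are limited in randomness. Receiver $\beta$ fails exactly when $V\cap\ker\mathbf G_\beta\ne0$. E-RNC is given the same precoder, and $\delta=0$ recovers Section III.

The benchmark is the outage order $q^{-\delta-1}$ of E-RNC [3], [4]. For instance, a single coding node with $R$ inputs and $R$ outputs produces a uniform $R\times Q$ matrix, whose failure probability has exactly this order. So the reliability gain close to $\binom RQ$ stated in [1, Theorem 4.1] is not available in general.

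*Theorem 4.1:* Let $q\ge L^2$. On every network, $\sigma$-RNC with the above precoder has the following properties.

(a) For every $\sigma\ge1$,

$$\mathbb P_O\le2D\left(\frac{2\nu L}{q}\right)^{\min(\sigma,\delta+1)}.$$

(b) If $\sigma\ge\delta+2$, then for every receiver $\beta$,

$$\mathbb P_\beta\le\mathbb P^E_\beta+\frac{8n(2\nu)^\delta L^{\delta+2}}{q^{\delta+3/2}}.$$

*Proof:* See Appendix C. ∎

Both parts use as few coefficients as possible.

*Theorem 4.2:* Fix $\delta\ge0$.

(a) For each $n\ge2$ there is a one-receiver network with $n$ coding nodes, of degrees at most $n(\delta+1)$, on which $\mathbb P_O^E<q^{-\delta}/(q-1)$. On the same network, every rule with a fixed number $\sigma\ge1$ of coefficients has, as $q\to\infty$,

$$\mathbb P_O\ge\left(\binom n2-o(1)\right)q^{-\sigma}.$$

(b) There is a one-receiver network with coding nodes of degrees at most 2 on which every rule has $\mathbb P_O\ge(q+1)^{-\delta-1}$.

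Both lower bounds hold for every linear precoder.

*Proof:* (a) Let $R=n(\delta+1)$. A relay passes $x_r$ to input $r$ of every coding node, and each coding node has $\delta+1$ edges to the receiver. If two nodes draw the same seed, their outputs coincide, and so $\operatorname{rank}\mathbf G_\beta\le R-\delta-1<Q$. For large $q$ this has probability $1-\prod_{i=1}^{n-1}(1-iq^{-\sigma})$, which gives the lower bound.

Under E-RNC, $\mathbf G_\beta$ is a uniform $R\times R$ matrix. Each of the $(q^Q-1)/(q-1)$ lines of $V$ lies in its kernel with probability $q^{-R}$, which gives the upper bound.

(b) Let $R=2(\delta+1)$, and split the source symbols into pairs. Relay each pair to two coding nodes, each having one edge to the receiver. These two nodes choose independent, identically distributed vectors in $\mathbb F_q^2$. Since $q+1$ lines cover $\mathbb F_q^2$, the Cauchy–Schwarz inequality shows that the vectors are dependent with probability at least $1/(q+1)$. If this happens for all $\delta+1$ pairs, the rank is at most $R-\delta-1$. ∎

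*Corollary 2:* Fix $\delta\ge0$ and $\Delta\ge3(\delta+1)$. Consider families of rules, one for each $q$, and let $q\to\infty$ on each fixed network with $R>\delta$.

1. The largest $e$ for which $\sigma\ge1$ coefficients can give $\mathbb P_O=O(q^{-e})$ on every network is $\min(\sigma,\delta+1)$.
2. The least $\sigma$ that can give $\mathbb P_\beta\le\mathbb P_\beta^E+o(q^{-\delta-1})$ at every receiver of every network is $\delta+2$.

*Proof:* Combine Theorem 4.1 with Theorem 4.2, taking $n=3$ in part (a) of the latter. □

The two tradeoffs studied in [1] are thus linked. Each further power of $q$ in worst-case reliability costs one symbol of rate and one random coefficient per node.

## V. Concluding Remarks and Future Works

Over large fields, the randomness that a node needs is governed by the rate back-off and not by its degree. Several questions remain.

The explicit two-coefficient guarantee is close to that of E-RNC only for $q\gg\Delta^{12}$. Theorem 3.2(b) obtains a bound like (3) non-explicitly for $q\gg\Delta^2\log\Delta$, and it would be useful to close this gap. For $\delta>0$ we compare with E-RNC one receiver at a time, and we have not proved a joint comparison like (4). Finally, the lower bounds concern anonymous nodes. Nodes with unique identifiers can code deterministically over sufficiently large alphabets [14].

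## Appendix

We use three standard facts about polynomials over $\mathbb F_q$.

- **(F1)** If polynomials of degree at most $L$ in $m$ variables have finitely many common zeros over $\overline{\mathbb F}_q$, they have at most $L^m$. Coprime bivariate polynomials of degrees $e,e'$ have at most $ee'$ common zeros (Bézout's inequality [16]).
- **(F2)** An absolutely irreducible bivariate polynomial of degree $e$ has at most $q+(e-1)(e-2)\sqrt q+e+1$ zeros in $\mathbb F_q^2$ (Weil; see [15, eq. (1)]).
- **(F3)** Two polynomials of degree at most $e$ in $m$ variables that are coprime over $\overline{\mathbb F}_q$ have at most $e^2q^{m-2}$ common zeros in $\mathbb F_q^m$ [15, Lemma 2.2].

### A. Proof of Theorem 3.1

We first isolate the effect of a single node. An $a\times b$ *test* on $t\times s$ matrices is a map $T(M)=N+WMU$ over $\mathbb F_q$, where $W$ has full row rank $a$ and $U$ has full column rank $b$. We allow $a$ or $b$ to be zero. The *deficiency* of the test is

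$$\operatorname{def}T(M)=\min(a,b)-\operatorname{rank}T(M).$$

A test is a surjective affine map, so $T(M)$ is uniform when $M$ is. In that case the kernel on the smaller side has expected size at most 2, and a square $T(M)$ is nonsingular with probability $\prod_{i=1}^a(1-q^{-i})$. Hence, for uniform $M$,

$$\Pr(\operatorname{def}\ge c)\le2q^{-c},\qquad\text{and}\qquad\frac1q\le\Pr(\operatorname{def}\ge1)\le\frac1{q-1}\ \text{ if }a=b\ge1.\tag{6}$$

*Lemma A.1:* For arbitrary matrices $N,W,U$ of compatible sizes, there are an integer $r_0$ and a test $T$ such that $\operatorname{rank}(N+WMU)=r_0+\operatorname{rank}T(M)$ for all $M$.

*Proof:* If the rows of $W$ are dependent, a constant row operation makes one row of $N+WMU$ independent of $M$. If this row is zero, delete it. Otherwise, turn it into a unit vector by constant column operations, and delete it together with the column of its nonzero entry. This lowers the rank by exactly one for every $M$. Dependent columns of $U$ are treated symmetrically. Each step preserves the form $N+WMU$ and shrinks the matrix, so the process ends in a test. □

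The next lemma explains the choice of $g$. Its first step is a weight argument of the Newton-polygon type (cf. [17]).

*Lemma A.2:* Let $P_0,P_1\in\overline{\mathbb F}_q[x,y]$ be nonzero, coprime and of degree at most $d$. Let $g=x^{d+2}+y^{d+1}$. Then $F=gP_0+P_1$ is irreducible.

*Proof:* Give $x$ weight $d+1$ and $y$ weight $d+2$. Then $g$ is weighted homogeneous of weight $(d+1)(d+2)$. Every weighted homogeneous polynomial of smaller weight is a monomial, so $g$ is irreducible. The weights of $P_0$ and $P_1$ are at most $d(d+2)$. So the top-weight part of $F$ is $g$ times that of $P_0$.

Suppose $F$ has at least two irreducible factors, counted with multiplicity. Then $g$ divides the top-weight part of one of them. Another factor $G$ therefore has weight at most $d(d+2)<(d+1)^2$, and so $\deg G\le d$. It does not divide $g$. It does not divide $P_0$ either, since it would then divide $P_1$. Thus $gP_0=-P_1$ is an identity between nonzero elements of the function field of the curve $G=0$.

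Let $v$ be the valuation at any place where $x$ or $y$ has a pole; such places exist. Put $\mu=\max(-v(x),-v(y))$, so that $1\le\mu\le\deg G\le d$. We cannot have $(d+2)v(x)=(d+1)v(y)$, because $-v(x)$ would then be a positive multiple of $d+1$. So the two terms of $g$ have different valuations, and $v(g)\le-(d+1)\mu$. Since $v(P_1)\ge-d\mu$, we get

$$v(P_0)=v(P_1)-v(g)\ge\mu>0.$$

At all other places $P_0$ is regular. It therefore has a zero and no pole, which is impossible for a nonzero function. □

We can now prove the central estimate.

*Lemma A.3:* Let $M$ be given by $\sigma$-RNC, and let $T$ be an $a\times b$ test. For every $c\ge1$,

$$\Pr(\operatorname{def}T(M)\ge c)\le2(L/q)^m,\qquad m=\min(\sigma,\ |a-b|+2c-1).\tag{7}$$

If $\sigma\ge2$ and $a=b$, then

$$\Pr(\operatorname{def}T(M)\ge1)\le q^{-1}+L^2q^{-3/2}.\tag{8}$$

*Proof:* We may assume $1\le c\le\min(a,b)$, since otherwise the event is empty.

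*1) A bordered matrix.* Write (2) as $M=\mathbf A-g^{-1}\mathbf p\mathbf r$. Here $\mathbf A=(A_{j+1,l})_{j\le t,\,l\le s}$, the column $\mathbf p$ has entries $A_{j+1,s+1}$, and the row $\mathbf r$ has entries $A_{1,l}$. Define

$$B'=N+W\mathbf AU,\qquad B=\begin{pmatrix}\mathbf rU&g\\B'&W\mathbf p\end{pmatrix}.$$

If $g\ne0$, then $T(M)$ is the Schur complement of the corner entry $g$, so $\operatorname{rank}B=1+\operatorname{rank}T(M)$. If $g=0$, then $T(M)=B'$.

Constant invertible row and column operations on $T$ do not change its rank. So we may assume that the last nonzero entries of the rows of $W$ equal 1 and lie in positions $j_1-1<\dots<j_a-1$. Likewise, those of the columns of $U$ equal 1 and lie in positions $l_1<\dots<l_b$. Put $j_0=1$ and $l_{b+1}=s+1$. Label the rows of $B$ by $j_0<\dots<j_a$ and its columns by $l_1<\dots<l_{b+1}$.

*2) Leading forms.* In this step $m$ may be any integer with $1\le m\le\sigma$. Fix $z_{m+1},\dots,z_\sigma$, and regard the entries of $B$ as polynomials in $z_1,\dots,z_m$. The *leading form* of a polynomial is its homogeneous part of highest total degree. Write

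$$\lambda(\gamma)=z_1+z_2\gamma+\dots+z_m\gamma^{m-1}.$$

A non-corner entry with label $(j,l)$ equals $A_{jl}$, plus a constant, plus a combination of other $A_{j'l'}$ with $j'\le j$ and $l'\le l$. Its leading form is therefore $\lambda(\gamma_{jl})^{jl}$. The corner has leading form $\lambda(0)^{d+2}$.

Expand any minor of $B$ as a sum over matchings of its rows to its columns. A term that avoids the corner has degree $\sum jl\le d$. By the strict rearrangement inequality, $\sum jl$ is maximized only by the order-preserving matching. So if the minor does not contain the corner, this matching gives its leading form. If it does contain the corner, the leading form comes from $g$ times its cofactor, which has degree between $d+2$ and $L$.

In both cases, *the minor has degree at most $L$, and its leading form is, up to sign, a product of leading forms of its entries.*

*3) Proof of (7).* Take $m$ as in (7). If the deficiency is at least $c$, then one of two systems vanishes: all minors of $B$ of order $\min(a,b)+2-c$, or all minors of $B'$ of order $\min(a,b)+1-c$. In either system, a minor is obtained by deleting fixed numbers of rows and of columns, with total $|a-b|+2c-2\ge m-1$.

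Consider a nonzero point of $\overline{\mathbb F}_q^{\,m}$. At this point $\lambda(\gamma)$ is a nonzero polynomial in $\gamma$ of degree less than $m$. So at most $m-1$ entries have a leading form that vanishes there. We can remove them all by deleting one row or column for each. By step 2, each system therefore contains a minor whose leading form is nonzero at this point.

Thus neither system, once homogenized, has a zero on the hyperplane at infinity. A projective variety of positive dimension meets every hyperplane, so both systems have finitely many zeros. By (F1), each has at most $L^m$. This holds for all values of $z_{m+1},\dots,z_\sigma$, which proves (7).

*4) Proof of (8).* Apply step 2 with $m=2$. Write $\det B=gP_0+P_1$, where $P_0=\pm\det B'$ and $P_1$ is the determinant of $B$ with its corner replaced by zero. Both have degree at most $d$.

The leading form of $P_0$ comes from the positions $(j_p,l_p)$ with $1\le p\le a$. That of $P_1$ comes from the positions $(j_{p-1},l_p)$ with $1\le p\le a+1$; this order-preserving matching avoids the corner because $a\ge1$. The two sets of positions are disjoint, and different positions have non-proportional forms $z_1+\gamma_{jl}z_2$. So the two leading forms are coprime, and hence so are $P_0$ and $P_1$. By Lemma A.2, $\det B$ is absolutely irreducible.

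If $T(M)$ is singular, then $\det B=0$ or $g=P_0=0$. The polynomials $g$ and $P_0$ are coprime, since $g$ is irreducible of larger degree. By (F1) and (F2), the number of such pairs $(z_1,z_2)$ is at most

$$q+(L-1)(L-2)\sqrt q+L+1+d(d+2)\le q+L^2\sqrt q.$$

The last step uses $d(d+2)<L^2/4$ and $\sqrt q\ge L$. Dividing by $q^2$ gives (8). □

To pass from nodes to networks, reveal the intermediate nodes in topological order. At each stage, the *cut* of receiver $\beta$ consists of the last edge on each of its $R$ paths whose origin is $\alpha$ or has been revealed. Its rank is the rank of the global encoding vectors of these edges. This rank starts at $R$, ends at a value at most $\operatorname{rank}\mathbf G_\beta$, and does not change at relays.

Let $k_{i\beta}$ be the number of paths of $\beta$ through coding node $i$. Write $M_J$ for the submatrix of $M$ with row set $J$.

*Lemma A.4:* Suppose that at every coding node $\Pr(\det M_JU=0)\le p(k)\le1/D$ whenever $|J|=k\ge1$ and $U$ is $s\times k$ of rank $k$. Put $p(0)=0$. Then at full rate

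$$\mathrm P_f\ge\min_\beta\prod_i\big(1-Dp(k_{i\beta})\big).$$

*Proof:* Suppose all cuts have rank $R$ just before node $i$ is revealed, and let $k=k_{i\beta}\ge1$. Take the quotient of $\mathbb F_q^R$ by the span of the $R-k$ cut vectors of $\beta$ that do not enter $i$. The images of the inputs of $i$ form an $s_i\times k$ matrix $U$ of rank $k$, which is determined by earlier nodes. The cut keeps rank $R$ exactly when $(M_i)_JU$ is nonsingular, where $J$ is the set of outputs used by the paths.

By the union bound and the AM–GM inequality, all cuts survive this step with conditional probability at least

$$1-\sum_\beta p(k_{i\beta})=\frac1D\sum_\beta\big(1-Dp(k_{i\beta})\big)\ge\prod_\beta\big(1-Dp(k_{i\beta})\big)^{1/D}.$$

Multiply over $i$, and bound the geometric mean over $\beta$ below by the minimum. □

Part (a) of Theorem 3.1 follows from (8) and Lemma A.4, with $p(k)=(1+\varepsilon)/q$ for $k\ge1$.

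For part (b), switch the coding nodes from E-RNC to 2-RNC one at a time. It suffices to bound the increase in outage when one matrix $M$ is switched and all the others are fixed.

Since the network is acyclic, each $\mathbf G_\beta$ has the form $N+WMU$. Lemma A.1 gives $\operatorname{rank}\mathbf G_\beta=\rho_\beta-\operatorname{def}T_\beta(M)$, where $\rho_\beta\le R$ is the largest attainable rank. If some $\rho_\beta<R$, outage is certain under both schemes. Otherwise $\beta$ fails exactly when $\operatorname{def}T_\beta(M)\ge1$. Tests with $\min(a,b)=0$ never fail and can be discarded.

For a square test, $\det T_\beta(M)$ is the generic determinant after an affine change of coordinates. It is therefore absolutely irreducible, of degree at most $\Delta$. Let $D'$ be the number of distinct such polynomials up to scalars. For uniform $M$, (6), (F3) and Bonferroni's inequality give outage at least

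$$\frac{D'}q-\binom{D'}2\frac{\Delta^2}{q^2}.$$

Under 2-RNC, each of these $D'$ polynomials vanishes with probability at most $q^{-1}+L^2q^{-3/2}$, by (8). There are at most $D-D'$ non-square tests. By (7), each fails with probability at most $2L^2q^{-2}\le L^2q^{-3/2}$. So the outage is at most $D'/q+DL^2q^{-3/2}$. Subtracting the two bounds and summing over the $n$ switches gives (4). ∎

### B. Proof of Theorem 3.2

(a) We use the simplest maximum-rank-distance code (cf. [6]). Fix a basis of $\mathbb F_{q^s}$ over $\mathbb F_q$, and let $Z$ be the matrix of multiplication by a uniform element of $\mathbb F_{q^s}$. This takes $s$ coefficients. List $\mathbb F_q$ as $\gamma_1,\dots,\gamma_q$, and let row $j$ of $M$ be $(1,\gamma_j,\dots,\gamma_j^{s-1})Z$. Any $k\le s$ of these Vandermonde rows are independent.

For nonzero $\mathbf v\in\mathbb F_q^k$, the vector $ZU\mathbf v$ is uniform in $\mathbb F_q^s$. Hence $M_JU\mathbf v=0$ with probability $q^{-k}$. A union bound over the lines of $\mathbb F_q^k$ shows that Lemma A.4 applies with

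$$p(k)=\frac{1-q^{-k}}{q-1}\le\frac1{q-1}.$$

This gives the first bound in (5). For $k\ge1$, the function $(1-y/q)^k$ is convex on $0\le y\le q-1$, and it equals $1-yp(k)$ at both endpoints. So $1-Dp(k)\ge(1-D/q)^k$. The second bound follows because $\sum_ik_{i\beta}\le\eta$.

(b) This is the usual sampling argument for rank extractors (cf. [9, Appendix A]). Choose a table of $q^\sigma$ independent uniform $\Delta\times\Delta$ matrices. A node uses the top-left $t\times s$ block of the matrix indexed by its seed. After padding $U$ with zero rows, there are at most $2^\Delta q^{\Delta^2}\le q^{2\Delta^2}$ pairs $(J,U)$.

By (6), the expected number of table entries that are singular for a given pair is at most $\mu=q^\sigma/(q-1)$. By Chernoff's bound, this number exceeds $(1+\theta)\mu$ with probability at most $e^{-\theta^2\mu/3}<q^{-2\Delta^2}$. So some table works for all pairs. Apply Lemma A.4 with $p(k)=(1+\theta)/(q-1)$ for $k\ge1$. ∎

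### C. Proof of Theorem 4.1

Fix a receiver $\beta$, and put $\kappa=R-\operatorname{rank}\mathbf G_\beta$.

*Lemma A.5:* If each coding node uses either E-RNC or $\sigma$-RNC, then $\Pr(\kappa\ge c)\le(2\nu L/q)^c$ for $0\le c\le\sigma$.

*Proof:* When a coding node $i$ on the flow is revealed, the matrix of the new cut has the form $N+WM_iU$, with $N,W,U$ determined by earlier nodes. Some value of $M_i$, namely routing along the paths, preserves the rank of the cut. By Lemma A.1, the drop in rank is therefore at most the deficiency $Y_i$ of a test determined by earlier nodes.

By (6) and (7), given those nodes, $\Pr(Y_i\ge c_i)\le(2L/q)^{c_i}$ for $0\le c_i\le\sigma$. If $\kappa\ge c$, then $\sum_iY_i\ge c$. So there are nonnegative integers $c_i\le Y_i$ with sum $c$. There are at most $\nu^c$ choices of $(c_i)$, and each occurs with probability at most $(2L/q)^c$. □

Let $\phi(k)$ be the probability that $V$ meets a fixed $k$-dimensional subspace nontrivially, so that $\mathbb P_\beta=\mathbb E\,\phi(\kappa)$. The function $\phi$ is nondecreasing, with $\phi(0)=0$ and $\phi(k)=1$ for $k\ge\delta+1$. A union bound over lines gives

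$$\phi(k)\le\frac{q^k-1}{q-1}\cdot\frac{q^Q-1}{q^R-1}\le2q^{k-1-\delta}.\tag{9}$$

(a) Put $h=\min(\sigma,\delta+1)$ and $X=2\nu L$. By Lemma A.5 and (9),

$$\mathbb P_\beta\le\sum_{c=1}^{h-1}2q^{c-1-\delta}\left(\frac Xq\right)^c+\left(\frac Xq\right)^h\le2\left(\frac Xq\right)^h.$$

Summing over the receivers proves (a).

(b) Let $\Pr_\sigma$ and $\Pr_E$ refer to a matrix drawn by $\sigma$-RNC and by E-RNC, respectively. For every test and $1\le c\le\delta+1$, we claim that

$$\Pr\nolimits_\sigma(\operatorname{def}\ge c)-\Pr\nolimits_E(\operatorname{def}\ge c)\le L^{c+1}q^{-c-1/2}.\tag{10}$$

This is trivial if $\min(a,b)=0$. For $c=1$ and $a=b\ge1$, it follows from (6) and (8). In every other case $|a-b|+2c-1\ge c+1$ and $\sigma\ge c+1$. Then (7) bounds the first term by $2(L/q)^{c+1}$, which is enough.

Again switch the nodes one at a time. With all other matrices fixed, Lemma A.1 gives $\kappa=\kappa_0+\operatorname{def}T(M)$, where $\kappa_0\ge0$ and $T$ depend only on those matrices. Then

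$$\mathbb E_M\,\phi(\kappa)=\phi(\kappa_0)+\sum_{c\ge1}\big(\phi(\kappa_0+c)-\phi(\kappa_0+c-1)\big)\Pr(\operatorname{def}\ge c).$$

The differences of $\phi$ are nonnegative, and they vanish when $\kappa_0+c>\delta+1$. So the switch has no effect if $\kappa_0>\delta$. Otherwise, by (9) and (10), it increases the expectation by at most

$$\sum_{c=1}^{\delta+1-\kappa_0}2q^{\kappa_0+c-1-\delta}L^{c+1}q^{-c-1/2}\le\frac{4L^{\delta+2}}{q^{\delta+3/2}}\left(\frac qL\right)^{\kappa_0}.$$

Since $\kappa_0\le\kappa$, Lemma A.5 gives $\Pr(\kappa_0=k)\le(2\nu L/q)^k$ for $k\le\delta$. Averaging over the other matrices, one switch therefore costs at most

$$\frac{4L^{\delta+2}}{q^{\delta+3/2}}\sum_{k=0}^{\delta}(2\nu)^k\le\frac{8(2\nu)^\delta L^{\delta+2}}{q^{\delta+3/2}}.$$

Summing over the $n$ switches proves (b). ∎
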